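# Optimal Strong Convergence of a Single Projection-type Method for Non-Lipschitz Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Shehu proved that a double projection method converges strongly to the nearest solution of a solvable monotone variational inequality whose operator is uniformly continuous on bounded sets. We obtain the same conclusion for continuous monotone operators that are bounded on bounded sets, using one projection onto the feasible set and one operator evaluation per iteration. We also bound the number of iterations needed for a given accuracy in norm. Every problem of the Kanzow–Shehu type belongs to a class, defined by two moduli, on which this bound is optimal: in infinite dimensions and at high accuracy, no deterministic or randomized method improves it, except by absolute constant factors in the accuracy and in the number of evaluations. The method does not know the moduli. Finally, for the original double projection method with nonsummable anchor weights and initial trial step at most one, we give a necessary and sufficient parameter condition for convergence.

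## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone. We study the problem of finding $x\in C$ with

$$\langle Ax,u-x\rangle\ge0\quad\forall u\in C.\tag{1}$$

Its solution set is denoted by SOL. Given a starting point $x_1$, we want to approximate the nearest solution $z:=P_{\rm SOL}x_1$ in norm, without assuming that $A$ is Lipschitz continuous.

Bello Cruz and Iusem [3] achieved this by projecting onto intersections of $C$ with half-spaces. Kanzow and Shehu [8, Thm. 4.3] showed that a line search and two projections onto $C$ per iteration suffice if $A$ is uniformly continuous on bounded sets. Shehu, Li, and Dong [16] later reduced the number of projections to one, and pseudomonotone operators were treated, for example, in [14]. For Lipschitz operators, Malitsky and Semenov [10] need only one projection onto $C$ and one evaluation of $A$. These strong convergence theorems do not estimate $\|x_n-z\|$.

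Quantitative results exist in related settings.

- Universal methods bound a gap function for Hölder continuous operators [17].
- Anchored extragradient methods combine strong convergence with residual rates for Lipschitz operators [4].
- Complexity bounds for hierarchical problems, which include the computation of $z$, are given in [5, 7, 15]. The explicitly evaluated operators there are Lipschitz continuous.
- Barros et al. [1] obtain norm rates for Halpern iterations of quasi-nonexpansive maps under Hölder error bounds.
- Díaz Millán [6] obtains a norm rate for strongly monotone set-valued operators, given an oracle for the Minty gap.

To our knowledge, the best possible rate of strong convergence in the setting of [8] has not been determined. Our aim is to find it and to attain it with a single method.

The rate depends on a bound $D\ge\|x_1-z\|$, a modulus of continuity $\omega$ of $A$, and a function $\varphi$ that bounds the residual from below. Such data exist for every problem covered by [8], and they can be chosen *regular* in the sense of Definition 4.1. For small $\delta$, define $\tau=\tau(\delta)$ by

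$$\tau\,\omega(\tau)=\delta\,\varphi(\delta).$$

For regular data and small $\varepsilon$, our method reaches $\|x_n-z\|\le\varepsilon$ after

$$c\,\varepsilon^2\big/\tau\big(\varepsilon^2/(16D)\big)^2$$

iterations, where $c$ is an absolute constant. In infinite dimensions, every method needs more than $\varepsilon^2/\tau(100\varepsilon^2/D)^2$ evaluations in the worst case. For example, for $\nu$-Hölder operators whose residual grows at least like ${\rm dist}(\cdot,{\rm SOL})^p$, with $p\ge\nu$ and constants as in Corollary 5.2, the optimal error after $n$ evaluations has order

$$n^{-\frac{1+\nu}{2(1+2p-\nu)}}.$$

Section 2 collects background material. The method is stated in Section 3 and analyzed in Section 4, and Section 5 proves the lower bound. Section 6 returns to the algorithm of [8]. It settles the question about the parameters raised in [8, Rem. 4.4 (c)] and shows that this algorithm does not attain the optimal rate. Section 7 contains final remarks.

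## 2 Preliminaries

The projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\;P_Cx-u\rangle\ge0\quad\forall x\in H,\ u\in C.\tag{2}$$

In particular, $x=P_C(x-\gamma Ax)$ for all $x\in{\rm SOL}$ and $\gamma>0$. We measure the residual of a point $y\in C$ by

$$\rho(y):=\inf\{\|g\|:\ \langle Ay-g,u-y\rangle\ge0\ \ \forall u\in C\}.$$

For $C=H$, this equals $\|Ay\|$. The following facts are classical, see [9, Ch. III, Sec. 1].

**Lemma 2.1.** *Let $A:C\to H$ be continuous and monotone.*

*(a) SOL is closed and convex. A point $y\in C$ lies in SOL if and only if $\langle Au,u-y\rangle\ge0$ for all $u\in C$.*

*(b) For all $x\in H$ and $\Gamma>0$, there is $s\in C$ with $\langle\Gamma As+s-x,u-s\rangle\ge0$ for all $u\in C$.*

**Lemma 2.2.** *Let $A$ be continuous and monotone. If $y_k\in C$, $y_k\rightharpoonup y$, and $\rho(y_k)\to0$, then $y\in{\rm SOL}$.*

*Proof.* We have $y\in C$, and there are $g_k\to0$ with
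$$\langle Au,u-y_k\rangle\ge\langle Ay_k,u-y_k\rangle\ge\langle g_k,u-y_k\rangle\quad\forall u\in C.$$
Pass to the limit and apply Lemma 2.1 (a). □

The last lemma is [8, Lem. 2.3].

**Lemma 2.3.** *Let $s_i\ge0$ and $s_{i+1}\le(1-b_i)s_i+b_ir_i$, where $b_i\in[0,1]$, $\sum b_i=\infty$, and $\{r_i\}$ is bounded from above. Then $\limsup s_i\le\limsup r_i$.*

## 3 Projection-type Method

We work under the following conditions.

**Assumption 3.1.**

(a) $C\subseteq H$ is nonempty, closed, and convex.

(b) $A:C\to H$ is monotone, continuous, and bounded on bounded subsets of $C$.

(c) ${\rm SOL}\neq\emptyset$.

Uniform continuity on bounded subsets of $C$ implies the boundedness in (b), as one sees by subdividing segments. Hence Assumption 3.1 is weaker than its counterpart in [8].

The method uses a tolerance $t$, a stepsize $\gamma$, a step counter $j$, and a rejection counter $i$. The effort spent on an unproductive tolerance is limited by

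$$K(N,t):=\tfrac1{16}\min\{N^{3/2}t,\ N^{1/2}/t\}.$$

**Algorithm 3.2.** *(Single Projection-type Method)*

**(S.0)** Choose $x_1\in H$ and set $n:=1$.

**(S.1)** If $n\in\{1,2,4,8,\dots\}$, set $N:=n$, $t:=1$, $\gamma:=1$, $i:=0$, $j:=0$.

**(S.2)** If $j=0$, set $y:=v:=P_Cx_n$ and $j:=1$. Otherwise, compute $\hat y:=P_C(v-\gamma Ay)$ and test

$$\gamma\|A\hat y-Ay\|\le\tfrac14\max\{\|\hat y-y\|,t\}.\tag{3}$$

- If (3) holds, set $v:=\hat y-\gamma(A\hat y-Ay)$, then $y:=\hat y$ and $j:=j+1$.
- If (3) fails, set $\gamma:=\gamma/2$ and $i:=i+1$.

**(S.3)** If $\|v-x_n\|^2\ge jt^2$, set $j:=0$ and $x_{n+1}:=P_{H_n\cap Q_n}x_1$, where

$$H_n:=\{u:\langle u-x_n,v-x_n\rangle\ge\tfrac14\|v-x_n\|^2\},\qquad Q_n:=\{u:\langle u-x_n,x_1-x_n\rangle\le0\}.$$

Otherwise, set $x_{n+1}:=x_n$; if, in this second case, $i+j\ge K(N,t)$, also set $t:=t/2$, $\gamma:=1$, $i:=0$, $j:=0$.

**(S.4)** Increase $n$ by one and return to (S.1).

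We use the following terminology.

- *Stage $N$* consists of the iterations $N\le n<2N$, where $N$ is a power of two.
- A *phase* consists of all iterations of one stage with the same tolerance.
- A *run* starts when (S.2) is entered with $j=0$ and lasts until $j$ is reset. The iterate $x_n$ is constant during a run and is called its *center*.
- An iteration is *successful* if $\|v-x_n\|^2\ge jt^2$ in (S.3). The run ending there is then also called successful.
- An iteration in which (3) fails is a *rejection*. It is never successful, because it changes neither $v$ nor $j$.

**Remark 3.3.** (a) Since $Ay$ can be stored, each iteration, including each rejection, costs one projection onto $C$ and one evaluation of $A$ at a point of $C$. The projection onto two half-spaces in (S.3) has a closed form [2]. The point $x_n$ may be infeasible, but $P_Cx_n$ is at least as close to $z$.

(b) The accepted steps in (S.2) are the forward-reflected-backward steps of Malitsky and Tam [11], a single-evaluation form of Tseng's method [19]. Allowing a tolerance in a stepsize test is the idea behind universal methods [13, 17]. The update in (S.3) is Haugazeau's, see [2, 3, 10]. We add the rule that a whole run produces one cut once it has moved the distance $\sqrt j\,t$, and the schedule that selects $t$. ◊

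To see that the method is well-defined, consider a run with center $x$ and tolerance $t$. Denote its successive pairs $(y,v)$ by $(y_1,v_1),\dots,(y_k,v_k)$ and its accepted stepsizes by $\gamma_2,\dots,\gamma_k$.

**Lemma 3.4.** *For all $u\in C$,*

$$\|v_k-u\|^2+2\sum_{j=2}^k\gamma_j\langle Ay_j,y_j-u\rangle\le\|x-u\|^2+\frac{kt^2}8.\tag{4}$$

*Proof.* Let $j\ge2$. We have $v_{j-1}-v_j-\gamma_jAy_j=v_{j-1}-\gamma_jAy_{j-1}-y_j$. With $b_j:=\|v_j-y_j\|^2$, inequality (2) therefore gives

$$\begin{aligned}2\gamma_j\langle Ay_j,y_j-u\rangle&\le2\langle v_{j-1}-v_j,y_j-u\rangle\\&=\|v_{j-1}-u\|^2-\|v_j-u\|^2+b_j-\|v_{j-1}-y_j\|^2.\end{aligned}$$

By (3),
$$16b_j\le\|y_j-y_{j-1}\|^2+t^2\le2\|y_j-v_{j-1}\|^2+2b_{j-1}+t^2.$$
Hence $b_j-\|v_{j-1}-y_j\|^2\le b_{j-1}-b_j+t^2/8$. Now sum over $j$, using $b_1=0$ and $\|v_1-u\|\le\|x-u\|$. □

From now on, let

$$z:=P_{\rm SOL}x_1,\qquad d:=\|x_1-z\|,\qquad G_n:=d^2-\|x_n-x_1\|^2.$$

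**Corollary 3.5.** *Under Assumption 3.1, Algorithm 3.2 is well-defined, $\{G_n\}$ is nonincreasing, and $\|x_n-z\|^2\le G_n$. A successful iteration with step counter $j$ satisfies $G_n-G_{n+1}\ge jt^2/16$.*

*Proof.* Let iteration $n$ be successful and let $u\in{\rm SOL}$. The sum in (4) is nonnegative, so
$$\|v-u\|^2\le\|x_n-u\|^2+\tfrac18\|v-x_n\|^2.$$
Expanding gives $\langle u-x_n,v-x_n\rangle\ge\frac7{16}\|v-x_n\|^2$, hence ${\rm SOL}\subseteq H_n$. Since $Q_1=H$, induction and (2) show that all iterates exist and that ${\rm SOL}\subseteq Q_n$ for every $n$.

Each $u\in Q_n$ satisfies $\|u-x_1\|^2\ge\|u-x_n\|^2+\|x_n-x_1\|^2$. The choice $u=z$ yields $\|x_n-z\|^2\le G_n$. The choice $u=x_{n+1}$ yields $G_n-G_{n+1}\ge\|x_{n+1}-x_n\|^2$. At a successful iteration, $x_{n+1}\in H_n$ implies $\|x_{n+1}-x_n\|\ge\|v-x_n\|/4\ge\sqrt j\,t/4$. □

## 4 Convergence Analysis

We begin with the quantities that determine the rate.

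**Definition 4.1.** Let $D\ge1$. Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $\omega(1)\ge1$, and let $\varphi:(0,D]\to(0,\infty)$ be nondecreasing. The class $\mathcal P(D,\omega,\varphi)$ consists of all problems $(A,C,x_1)$ that satisfy Assumption 3.1, $d\le D$, and

$$\|Ax-Ay\|\le\omega(\|x-y\|)\quad\text{for }x,y\in C\text{ with }\|x-z\|,\|y-z\|\le2D,\tag{5}$$

$$\rho(y)\ge\varphi(\delta)\quad\text{for }\delta\in(0,D]\text{ and }y\in C\text{ with }\|y-x_1\|\le d-\delta.\tag{6}$$

We put
$$\tau(\delta):=\max\{t:\ 0<t\le\min\{1,\delta\},\ t\omega(t)\le\delta\varphi(\delta)\}.$$

The class is *regular* if $\omega(0+)=0$, $\varphi\le\omega/8$ on $(0,D]$, and $\tau(\delta)/\delta$ is nondecreasing on $(0,1]$.

The function $\tau$ is nondecreasing. By concavity, $\omega(t)/t$ is nonincreasing, so $\omega(t)\ge t$ for $t\le1$. In a regular class,

$$\tau(\delta)\,\omega(\tau(\delta))=\delta\varphi(\delta)\quad\text{for }\delta\le1.\tag{7}$$

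Condition (6) follows from the usual error bound

$$\rho(y)\ge\varphi\big(\min\{{\rm dist}(y,{\rm SOL}),D\}\big)\quad\forall y\in C\setminus{\rm SOL}.\tag{8}$$

Unlike (8), however, it can always be satisfied.

**Lemma 4.2.** *Every problem satisfying Assumption 3.1 belongs to some class $\mathcal P(D,\omega,\varphi)$. If $A$ is uniformly continuous on bounded subsets of $C$, the class can be chosen regular.*

*Proof.* Let $D:=\max\{1,d\}$. A sufficiently large constant function $\omega$ satisfies (5). In the uniformly continuous case, each $a>0$ admits $b(a)\ge0$ with $\|Ax-Ay\|\le a+b(a)\|x-y\|$ for the points in (5). We then take instead
$$\omega(t):=t+\inf_{a>0}\big(a+b(a)t\big),$$
which is concave and nondecreasing with $\omega(0+)=0$.

Define
$$\varphi_0(\delta):=\min\Big\{\omega(D)/8,\ \inf\{\rho(y):y\in C,\ \|y-x_1\|\le d-\delta\}\Big\},$$
where $\inf\emptyset=\infty$. This function is nondecreasing. It is positive, since otherwise weak compactness and Lemma 2.2 would give a solution within distance $d-\delta$ of $x_1$.

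Put $\varphi(\delta):=D^{-1}\int_0^\delta\varphi_0$. Then $0<\varphi\le\varphi_0$, so (6) holds. Moreover, $\varphi(\delta)\le\delta\omega(D)/(8D)\le\omega(\delta)/8$. For $\delta\le1$, the number $\eta=\tau(\delta)/\delta$ therefore solves
$$\eta\,\omega(\eta\delta)/\delta=\varphi(\delta)/\delta.$$
The left side is strictly increasing in $\eta$ and nonincreasing in $\delta$. The right side is nondecreasing in $\delta$. Hence $\eta$ is nondecreasing in $\delta$. □

We next show that a long run without success forces the existence of a nearby point with small residual. The notation is that of Lemma 3.4.

**Lemma 4.3.** *Let Assumption 3.1 hold, and suppose $\|v_j-x\|\le R:=\sqrt k\,t$ for $j=1,\dots,k$. Then $\|y_j-x\|\le2R$ for these $j$. If $k\ge2$ and $\Gamma:=\gamma_2+\dots+\gamma_k$, there is $s\in C$ with*

$$\|s-x\|\le5R,\qquad\rho(s)\le5R/\Gamma.$$

*Proof.* Let $Y:=\max_j\|y_j-x\|$. From (3) and $y_1=v_1$ we get $Y\le R+\frac14\max\{2Y,t\}$, so $Y\le2R$.

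Take $s$ from Lemma 2.1 (b) and put $h:=\|x-s\|$. Then $\rho(s)\le h/\Gamma$. Monotonicity gives

$$\Gamma\langle Ay_j,y_j-s\rangle\ge\Gamma\langle As,y_j-s\rangle\ge\langle x-s,y_j-s\rangle\ge h^2-2Rh.$$

Thus (4) with $u=s$ yields $2h^2-4Rh\le h^2+R^2/8$, and therefore $h\le5R$. □

Consequently, a sufficiently small tolerance is retained as long as $G_n$ is large.

**Proposition 4.4.** *Consider a problem in $\mathcal P(D,\omega,\varphi)$. Let $0<\delta\le D/4$ and $0<t\le\tau(\delta)/1000$, and suppose*

$$K(N,t)>\frac{\delta^2}{t^2}+\log_2\frac{8\omega(1)}t.\tag{9}$$

*Then no iteration $n$ of stage $N$ with tolerance $t$ and $G_n>4D\delta$ halves the tolerance.*

*Proof.* Since $\{G_n\}$ is nonincreasing, the iterations in question form an initial part of a phase. By Corollary 3.5 and $G_n\le2D(d-\|x_n-x_1\|)$, they satisfy

$$\|x_n-z\|\le D,\qquad\|x_n-x_1\|<d-2\delta.\tag{10}$$

Put
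$$k:=\lfloor\delta^2/(25t^2)\rfloor,\qquad R:=\sqrt k\,t,\qquad\bar\gamma:=t/(4\omega(t)).$$
Then $k\ge2$, $\delta/10\le R\le\delta/5\le D/20$, and $\bar\gamma\le1/4$. We show by induction that $j<k$ and $\gamma\ge\bar\gamma/2$ whenever one of these iterations enters (S.2). This is true at the start of the phase.

*Step 1: The bound on $\gamma$ is preserved.* It suffices to verify (3) when $j\ge1$ and $\gamma\le\bar\gamma$. For such $\gamma$, monotonicity and concavity of $\omega$ give

$$\gamma\omega(a)\le\tfrac14\max\{a,t\}\quad\forall a\ge0.\tag{11}$$

The current run has not succeeded so far. Hence Lemma 4.3 and (10) show that $v$ and $y$ lie within $1.1D$ of $z$. Using $z=P_C(z-\gamma Az)$, (5), and (11), we obtain

$$\|\hat y-z\|\le\|v-z\|+\gamma\|Ay-Az\|\le1.1D+\tfrac14\cdot1.1D\le2D.$$

So (5) applies to $\hat y$ and $y$, and (11) gives (3).

*Step 2: The bound on $j$ is preserved.* Suppose that $j=k$ after (S.2) and that the iteration is not successful. In Lemma 4.3 we then have

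$$\Gamma\ge\frac{(k-1)\bar\gamma}2\ge\frac{R^2}{16\,t\omega(t)}.$$

The resulting point $s$ satisfies $\|s-x_n\|\le\delta$, so $\|s-x_1\|\le d-\delta$ by (10). It also satisfies

$$\rho(s)\le\frac{80\,t\omega(t)}R\le\frac{800\,t\omega(t)}\delta\le0.8\,\frac{\tau(\delta)\omega(\tau(\delta))}{\delta}<\varphi(\delta).$$

This contradicts (6).

*Step 3: The tolerance is not halved.* After (S.2) we have $\gamma=2^{-i}\ge\bar\gamma/2$, and so $i\le\log_2(8\omega(1)/t)$. Together with $j\le k$ and (9), this gives $i+j<K(N,t)$. □

We can now prove the main result.

**Theorem 4.5.** *Under Assumption 3.1, the iterates of Algorithm 3.2 converge strongly to $z=P_{\rm SOL}x_1$. Moreover, there is an absolute constant $c$ such that, for every problem in any class $\mathcal P(D,\omega,\varphi)$ and every $\varepsilon\in(0,D)$, we have $\|x_n-z\|\le\varepsilon$ whenever*

$$n\ge c\left(\big(\log_2(8\omega(1))\big)^2+\int_{\varepsilon^2/(16D)}^{D}\frac{D+\delta^3}{\tau(\delta)^2}\,d\delta\right).\tag{12}$$

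*Proof.* By Lemma 4.2, it suffices to prove the second statement. Let $m\ge1$ be the least integer with $2^{-m}D^2\le\varepsilon^2$. For $l=1,\dots,m$, put $\delta_l:=2^{-l-2}D$, and let $t_l$ be the power of $1/2$ with
$$\tau(\delta_l)/2000<t_l\le\tau(\delta_l)/1000.$$
Define

$$\lambda:=\log_2(8\omega(1)),\qquad B:=\lambda^2+\sum_{l=1}^m\frac{D\delta_l+\delta_l^4}{t_l^2},$$

and let $N$ be the least power of two with $N\ge10^4B$.

*Step 1: Each pair $(\delta,t)=(\delta_l,t_l)$ satisfies (9).* Let $\mu:=\min\{B^{3/2}t,B^{1/2}/t\}$. We have

$$B^{3/2}t\ge(D\delta)^{3/2}/t^2\ge\delta^2/t^2,\qquad B^{1/2}/t\ge\delta^2/t^2.$$

Also $B\ge D\delta/t^2\ge1/t$, so $\mu\ge B^{1/2}\ge\max\{\lambda,t^{-1/2}\}$. Since $\log_2(1/t)\le2t^{-1/2}$, the right side of (9) is at most $4\mu$. The left side is at least $100\mu/16$.

*Step 2: We have $G_{2N}\le\varepsilon^2$.* Suppose not. Then every iteration $n$ of stage $N$ has a unique index $l\in\{1,\dots,m\}$ with

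$$4D\delta_l<G_n\le8D\delta_l.$$

By Proposition 4.4 and the monotonicity of $\{G_n\}$, its tolerance is at least $t_l$. We count the $N$ iterations of the stage in two groups.

The first group consists of the initial and accepted steps of successful runs. A successful run with index $l$ and $j$ such steps lowers $G_n$ by at least $jt_l^2/16$. All runs with index $l$ together lower it by at most $8D\delta_l$. Hence this group has at most $\sum_l128D\delta_l/t_l^2\le128B$ members.

The second group consists of the rejections and the steps of unsuccessful runs. Only the last run of a phase can be unsuccessful. Moreover, $i+j<K(N,t)$ whenever (S.2) is entered, and (S.2) raises $i+j$ by one. So a phase with tolerance $t$ contributes at most $K(N,t)+1$ members. There are at most $1+\log_2(1/t_m)\le1/t_m\le B$ phases. Summing two geometric series gives

$$\sum_{t\in\{1,\frac12,\frac14,\dots\}}K(N,t)=\frac N{16}\sum_t\min\Big\{t\sqrt N,\frac1{t\sqrt N}\Big\}\le\frac N4.$$

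Altogether $N\le129B+N/4$, which contradicts $N\ge10^4B$.

*Step 3: Conclusion.* By Step 2 and Corollary 3.5, $\|x_n-z\|\le\varepsilon$ for all $n\ge4\cdot10^4B$. Since $\tau$ is nondecreasing,

$$\frac{D\delta_l+\delta_l^4}{t_l^2}\le16\cdot2000^2\int_{\delta_l/2}^{\delta_l}\frac{D+\delta^3}{\tau(\delta)^2}\,d\delta.$$

Summing over $l$ and using $\delta_m/2>\varepsilon^2/(16D)$ gives (12). □

**Corollary 4.6.** *For each regular class there is $\varepsilon_0>0$ such that, for all its problems and all $\varepsilon\in(0,\varepsilon_0]$,*

$$\|x_n-z\|\le\varepsilon\quad\text{whenever}\quad n\ge\frac{c\,\varepsilon^2}{\tau(\varepsilon^2/(16D))^2}.$$

*Proof.* Let $a:=\varepsilon^2/(16D)\le1$. Regularity gives $\tau(\delta)\ge\delta\tau(a)/a$ on $[a,1]$. The part of the integral in (12) over $[a,1]$ is therefore at most $2Da/\tau(a)^2=\varepsilon^2/(8\tau(a)^2)$. The remaining terms do not depend on $\varepsilon$, whereas $\varepsilon^2/\tau(a)^2\ge\varepsilon^2/a^2\to\infty$ as $\varepsilon\to0$. □

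## 5 A Matching Lower Bound

In this section, $C=H$ and $x_1=0$. A *method with $n$ evaluations* chooses query points $q_1,\dots,q_n$ and an output $q_{n+1}$. Each $q_k$ is an arbitrary measurable function of a random seed and of $Aq_1,\dots,Aq_{k-1}$. The method may depend on $D,\omega,\varphi$, and $\varepsilon$.

Hiding coordinates behind a maximum of slightly shifted linear functions is a classical technique, see Nemirovski and Yudin [12]. We use the increments of a running maximum, which allows us to prescribe both the modulus of continuity and the error bound.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, let $\mathcal P(D,\omega,\varphi)$ be regular, and let $0<\varepsilon\le\sqrt D/20$. For every method with at most*

$$\varepsilon^2\big/\tau(100\varepsilon^2/D)^2$$

*evaluations, there is a problem in this class for which the output has distance greater than $\varepsilon$ from $z$ with probability at least $9/10$. This problem satisfies the error bound (8), and the inequality in (5) holds on all of $H$.*

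*Proof.* Put

$$\delta:=\frac{100\varepsilon^2}D\le\frac14,\qquad\eta:=\min\Big\{1,\frac{4\tau(\delta)}\delta\Big\},\qquad n:=\Big\lfloor\frac{D^2}{100\eta^2\varepsilon^2}\Big\rfloor,$$

$$M:=2n,\qquad t:=\frac D{3\eta M},\qquad\theta:=\frac t{2M}.$$

The number inside the floor is at least $4/\eta^2$, so $n$ is at least three quarters of it. It follows that

$$n\ge\varepsilon^2/\tau(\delta)^2,\qquad\eta^2M\ge1,\qquad4t/\eta\le\delta.\tag{13}$$

By adding idle queries, we may assume that the method makes exactly $n$ evaluations.

*Step 1: Construction.* Let $e_0,\dots,e_M$ be orthonormal vectors, to be chosen in Step 5. For $1\le j\le M$, define

$$a_0:=\eta e_0,\qquad a_j:=\eta e_0+e_j,\qquad\zeta_j:=t(2-j/M),\qquad\zeta_0:=\eta\sum_{j=1}^M\zeta_j.$$

Let $z:=\sum_{j=1}^M\zeta_ja_j=\sum_{j=0}^M\zeta_je_j$; Step 3 shows that this is the nearest solution. Put $w_j(x):=\langle a_j,z-x\rangle$, so that

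$$w_0(x)=\eta(\zeta_0-\langle x,e_0\rangle),\qquad w_j(x)=w_0(x)+\zeta_j-\langle x,e_j\rangle\quad(j\ge1).$$

Let $m_{-1}:=0$ and $m_j:=\max\{0,w_0(x),\dots,w_j(x)\}$. For $1\le k\le M$, set

$$B_kx:=-\sum_{j=0}^k\lambda_ja_j,\qquad\lambda_j:=\omega(m_k-m_{j-1})-\omega(m_k-m_j)\ge0.$$

Further, let $W_k:=\{x:w_0(x)\le0,\ w_j(x)\le2t\text{ for }1\le j\le k\}$ and

$$E_kx:=\omega({\rm dist}(x,W_k))\,\frac{x-P_{W_k}x}{\|x-P_{W_k}x\|},$$

with $E_k=0$ on $W_k$. Finally, put $A_k:=(B_k+E_k)/4$ and $A:=A_M$. Of the orthonormal vectors, only $e_0,\dots,e_k$ enter $A_k$.

*Step 2: Each $A_k$ is monotone with modulus of continuity $\omega$.* We show that $B_k$ and $E_k$ are monotone with modulus $2\omega$. Both depend linearly on $\omega$. By piecewise linear interpolation, $\omega$ is a pointwise limit of finite nonnegative combinations of the functions $\min\{\cdot,s\}$, $s>0$. It therefore suffices to treat $\omega=\min\{\cdot,s\}$.

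In this case $\lambda_j=\mu_j-\mu_{j-1}$, where $\mu_j:=\max\{m_j,m_k-s\}$. We always have $\mu_j\ge w_j$, with equality if $\lambda_j>0$. Let $\Delta$ denote the difference of a quantity at two points $x,x'$. Then

$$\Delta\lambda_j(\Delta w_j-\Delta\mu_j)=\lambda_j(\mu_j'-w_j')+\lambda_j'(\mu_j-w_j)\ge0.$$

Consequently,

$$2\langle\Delta B_k,\Delta x\rangle=2\sum_j\Delta\lambda_j\Delta w_j\ge2\sum_j\Delta\lambda_j\Delta\mu_j=\sum_j(\Delta\lambda_j)^2+(\Delta\mu_k)^2-(\Delta\mu_{-1})^2.$$

Put $\sigma:=\sum_j\lambda_j=\min\{m_k,s\}$. Then $\mu_k=\sigma+\mu_{-1}$, and both summands are nondecreasing functions of $m_k$. Hence $(\Delta\mu_k)^2-(\Delta\mu_{-1})^2\ge(\Delta\sigma)^2$. Since $\eta\le1$, we obtain

$$\|\Delta B_k\|^2=\eta^2(\Delta\sigma)^2+\sum_{j\ge1}(\Delta\lambda_j)^2\le2\langle\Delta B_k,\Delta x\rangle.$$

The middle expression is also at most $3s^2$, because $\lambda_j\ge0$ and $\sigma\le s$. Thus $B_k$ is monotone and $\|\Delta B_k\|\le2\min\{\|\Delta x\|,s\}$.

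The vector $E_kx$ is a subgradient of the convex function $x\mapsto\int_0^{{\rm dist}(x,W_k)}\omega$, so $E_k$ is monotone. Moreover, $E_k$ is the nonexpansive map $I-P_{W_k}$ followed by the projection onto the ball of radius $s$ about $0$. Hence $\|\Delta E_k\|\le2\min\{\|\Delta x\|,s\}$.

*Step 3: The problem belongs to the class.* Let $S:=\{x:w_j(x)\le0,\ 0\le j\le M\}$. Then $A=0$ on $S$.

Both $-B_Mx$ and $-E_Mx$ are nonnegative combinations of the $a_j$. For $E_M$, this follows from the form of the normal cones of the polyhedron $W_M$. Since all $\langle a_i,a_j\rangle\ge0$, we get $\langle B_Mx,E_Mx\rangle\ge0$. Also $\langle B_Mx,e_0\rangle=-\eta\omega(m_M)$. Therefore

$$4\|Ax\|\ge\max\{\eta\,\omega(m_M),\ \omega({\rm dist}(x,W_M))\}.\tag{14}$$

Let $h:={\rm dist}(x,S)>0$. From $x+(m_M/\eta)e_0\in S$ we get $m_M\ge\eta h$. From $W_M+(2t/\eta)e_0\subseteq S$ we get ${\rm dist}(x,W_M)\ge h-2t/\eta$.

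*Case 1: $h\le\delta$.* By (14), $4\|Ax\|\ge\eta\omega(\eta h)$. If $\eta=1$, this is at least $4\varphi(h)$. If $\eta<1$, regularity gives $\eta h\ge4\tau(h)$, and (7) again yields $\eta\omega(\eta h)\ge4\varphi(h)$.

*Case 2: $h>\delta$.* By (13) and (14),
$$\|Ax\|\ge\omega(h/2)/4\ge\omega(h)/8\ge\varphi(\min\{h,D\}).$$

Thus ${\rm SOL}=S$ and (8) holds. We have $z\in S$ and $\langle z,x-z\rangle=-\sum_{j\ge1}\zeta_jw_j(x)\ge0$ for $x\in S$, so $z=P_S0$. Finally, by (13),

$$\|z\|^2\le4t^2(\eta^2M^2+M)\le8t^2\eta^2M^2\le D^2.$$

*Step 4: If $1\le k\le M$ and $|\langle x,e_j\rangle|\le\theta$ for all $j\ge k$, then $Ax=A_kx$.* For $j>k$,
$$w_j(x)-w_k(x)\le-t/M+2\theta=0.$$
So $m_j=m_k$ for these $j$, and $B_Mx=B_kx$.

The point $p:=P_{W_k}x$ differs from $x$ by an element of ${\rm span}\{e_0,\dots,e_k\}$. Hence $w_j(p)\le\zeta_j+\theta\le2t$ for $j>k$. Thus $p\in W_M\subseteq W_k$, which gives $p=P_{W_M}x$ and $E_Mx=E_kx$.

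*Step 5: Choice of the vectors.* Fix an orthonormal sequence $f_0,f_1,\dots$ in $H$, and put $e_0:=f_0$, $l_0:=0$. For $k=1,\dots,n+1$, suppose that $e_0,\dots,e_{k-1}$ have been chosen. Let $\hat q_k$ be the random point that the method selects after receiving the answers $A_1\hat q_1,\dots,A_{k-1}\hat q_{k-1}$.

By Bessel's inequality, $\langle\hat q_k,f_l\rangle\to0$ as $l\to\infty$ for every value of the seed. So there is a deterministic index $l_k>l_{k-1}$ with

$$\mathbb P\Big(\sup_{l\ge l_k}|\langle\hat q_k,f_l\rangle|>\theta\Big)\le\frac1{10(n+1)}.$$

Put $e_k:=f_{l_k}$. Choose $e_{n+2},\dots,e_M$ as distinct later members of the sequence.

With probability at least $9/10$, we have $|\langle\hat q_k,e_j\rangle|\le\theta$ for all $k\le n+1$ and $j\ge k$. On this event, Step 4 and induction show that the method applied to $A$ produces $q_k=\hat q_k$. The coordinates $n+1,\dots,2n$ then give

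$$\|q_{n+1}-z\|\ge\sqrt n\,(t-\theta)\ge\tfrac34\sqrt n\,t=\frac D{8\eta\sqrt n}>\varepsilon.\qquad\square$$

For power functions, the two bounds take the following form.

**Corollary 5.2.** *Let $H$ be infinite-dimensional. Let $\omega(t)=Lt^\nu$ and $\varphi(\delta)=\kappa\delta^p$, where $0<\nu\le1$, $p\ge\nu$, $L,D\ge1$, and $0<\kappa D^{p-\nu}\le L/8$. As $\varepsilon\to0$, the worst-case number of evaluations needed to approximate $z$ within $\varepsilon$ on $\mathcal P(D,\omega,\varphi)$ has order*

$$\Big(\frac{LD^{1+p}}\kappa\Big)^{\frac2{1+\nu}}\ \varepsilon^{-\frac{2(1+2p-\nu)}{1+\nu}},$$

*up to factors depending only on $\nu$ and $p$. Algorithm 3.2 attains this order. The same statements hold for the subclass satisfying (8).*

*Proof.* For $\delta\le1$ we have $\tau(\delta)=(\kappa\delta^{1+p}/L)^{1/(1+\nu)}$, so the class is regular. Apply Corollary 4.6 and Theorem 5.1. □

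## 6 The Double Projection Method Revisited

We recall Algorithm 3.3 of [8]. Let $x_1\in C$ and $\gamma,\sigma\in(0,1)$. We take the initial trial step $s\in(0,1]$, which keeps all trial points in $C$. Put

$$w_n:=(1-\alpha_n)x_n+\alpha_nx_1,\qquad r_n:=w_n-P_C(w_n-Aw_n).$$

Let $\eta_n$ be the largest of $s,s\gamma,s\gamma^2,\dots$ for which $y_n:=w_n-\eta_nr_n$ satisfies $\langle Ay_n,r_n\rangle\ge\frac\sigma2\|r_n\|^2$. It exists by [8, Lem. 3.5]. Then

$$u_n:=w_n-\frac{\langle Ay_n,w_n-y_n\rangle}{\|Ay_n\|^2}Ay_n,\qquad x_{n+1}:=(1-\beta_n)w_n+\beta_nP_Cu_n.\tag{15}$$

If $r_n=0$, we continue with $u_n:=w_n$ instead of stopping.

Besides $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Theorem 4.3 of [8] requires $0<\beta_n\le b<1$ and $\alpha_n/\beta_n\to0$. The exact requirement turns out to be an averaged form of the last condition. For Halpern's iteration with a fixed averaged nonexpansive map, a necessary and sufficient condition is due to Suzuki [18].

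**Theorem 6.1.** *Let $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and $\beta_n\in[0,1]$. The following statements are equivalent.*

*(a) The iterates (15) converge strongly to $P_{\rm SOL}x_1$ for every $x_1\in C$ and every problem satisfying Assumption 3.1 with $A$ uniformly continuous on bounded subsets of $C$.*

*(b)* $\displaystyle\lim_{m\to\infty}\ \sup\Big\{\sum_{n=m}^k\alpha_n:\ k\ge m,\ \sum_{n=m}^k\beta_n\le1\Big\}=0.$

*Proof.* We first assume (b).

*Step 1: Basic estimates.* Put $h_n:=\|w_n-u_n\|$ and $c_n:=\langle x_1-z,w_n-z\rangle$. If $r_n\ne0$, then $u_n$ is the projection of $w_n$ onto the half-space $\{u:\langle Ay_n,u-y_n\rangle\le0\}$, which contains $z$. Hence, in all cases,

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-\beta_nh_n^2,\qquad\|x_{n+1}-w_n\|\le\beta_nh_n.$$

By induction, $x_n$ and $w_n$ stay within distance $d$ of $z$. Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we also get

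$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_nc_n-\beta_nh_n^2.\tag{16}$$

*Step 2: Along any subsequence with $h_n\to0$, we have $\limsup c_n\le0$.* The sequences $\{r_n\}$ and $\{Ay_n\}$ are bounded. Suppose $\|r_n\|\ge a>0$ along a further subsequence. Then $h_n\|Ay_n\|\ge\frac\sigma2\eta_n\|r_n\|^2$ forces $\eta_n\to0$. So, for large $n$, the trial point $y_n':=w_n-(\eta_n/\gamma)r_n$ was rejected. Since $\langle Aw_n,r_n\rangle\ge\|r_n\|^2$ by (2), this gives $\|Aw_n-Ay_n'\|\ge a/2$, contradicting uniform continuity.

Thus $r_n\to0$ along the subsequence. By (2), the points $p_n:=w_n-r_n$ satisfy
$$\rho(p_n)\le\|r_n\|+\|Ap_n-Aw_n\|\to0.$$
By Lemma 2.2, all weak cluster points of the subsequence of $\{w_n\}$ lie in SOL. The claim follows from $z=P_{\rm SOL}x_1$.

Now fix $\varepsilon>0$. Since $\{c_n\}$ is bounded, the claim yields a constant $K$ with $c_n\le\varepsilon+Kh_n$ for all large $n$.

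*Step 3: Passing to blocks.* Condition (b) and $\sum\alpha_n=\infty$ imply $\sum\beta_n=\infty$. Split $\mathbb N$ into consecutive blocks $I_i$, ending each as soon as its sum of $\beta_n$ reaches $1$. These sums lie in $[1,2)$. Put

$$a_i:=\sum_{n\in I_i}\alpha_n,\qquad b_i:=1-\prod_{n\in I_i}(1-\alpha_n),\qquad F_i:=\sum_{n\in I_i}\beta_nh_n^2.$$

Applying (b) separately to the last index and to the rest of each block gives $a_i\to0$. Hence $a_i/2\le b_i\le a_i\le1/2$ for large $i$, and $\sum b_i=\infty$.

Some $n'\in I_i$ satisfies $h_{n'}^2\le F_i$. Since $\|w_{n+1}-w_n\|\le2d\alpha_{n+1}+\beta_nh_n$, all $n\in I_i$ satisfy $\|w_n-w_{n'}\|\le2da_i+\sqrt{2F_i}$. By Step 2, there is a constant $K'$ such that, for large $i$,

$$c_n\le\varepsilon+K'(a_i+\sqrt{F_i})\quad\forall n\in I_i.$$

Let $s_i$ be the value of $\|x_n-z\|^2$ at the first index of $I_i$. Iterating (16) over the block gives, for large $i$,

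$$\begin{aligned}s_{i+1}&\le(1-b_i)s_i+2b_i\big(\varepsilon+K'a_i+K'\sqrt{F_i}\big)-F_i/2\\&\le(1-b_i)s_i+b_i\big(2\varepsilon+2K'a_i+2K'^2b_i\big).\end{aligned}$$

Lemma 2.3 yields $\limsup s_i\le2\varepsilon$, so $s_i\to0$. Since $\|x_n-z\|\le\sqrt{s_i}+da_i$ for $n\in I_i$, statement (a) follows.

*Step 4: (a) implies (b).* Take $H=C=\mathbb R$, $Ax=x$, and $x_1=1$. Then $\eta_n$ is a constant $\eta\in(0,1)$, and $x_{n+1}=(1-\eta\beta_n)w_n>0$. Induction on $k\ge m$ gives

$$x_{k+1}\ge\prod_{n=m}^k(1-\eta\beta_n)\cdot\Big(1-\prod_{n=m}^k(1-\alpha_n)\Big).$$

If $\sum_{n=m}^k\beta_n\le1$, the right side is at least $(1-\eta)\big(1-\exp(-\sum_{n=m}^k\alpha_n)\big)$. So $x_n\to0$ implies (b). □

**Remark 6.2.** (a) An experiment in [8, Rem. 4.4 (c)] suggested nonconvergence for $\alpha_n=1/(n+1)$, with $\beta_n=1/(6(n+1))$ for odd $n$ and $\beta_n=\log(n+1)/(n+1)$ for even $n$. Comparing each odd index with its predecessor shows that the supremum in Theorem 6.1 (b) is at most $1/(m+1)+2/\log(m+1)$. The method therefore does converge with these parameters.

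(b) No choice of the parameters in Theorem 6.1 gives (15) the optimal rate. Take $C=\mathbb R\times\{0\}\subset\mathbb R^2$, $A(\xi,0)=(\xi,1)$, and $x_1=(1,0)$, so that $z=0$. Identify points of $C$ with their first coordinates. Since $\eta_n(1-\eta_n)^2\le1/4$, formula (15) gives $w_n-w_n^3/4\le x_{n+1}\le w_n$. Hence all iterates lie in $(0,1]$, $x_{n+1}\ge3w_n/4$, and

$$x_{n+1}-x_n\ge\alpha_n(1-x_n)-x_{n+1}^3.$$

If $\sum x_n^3$ were finite, summation would contradict $\sum\alpha_n=\infty$. So the error of (15) is not $O(n^{-a})$ for any $a>1/3$. This problem lies in the regular class with $D=1$, $\omega(t)=t$, and $\varphi(\delta)=\delta/8$. By Corollary 4.6, the error of Algorithm 3.2 is $O(n^{-1/2})$. ◊

## 7 Final Remarks

Algorithm 3.2 retains the conclusion of [8, Thm. 4.3] under a weaker continuity assumption, with one projection onto $C$ and one evaluation of $A$ per iteration. In infinite dimensions it is asymptotically optimal on all regular classes at once, up to absolute constant factors in the accuracy and the number of evaluations. These classes cover every problem considered in [8].

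The optimality is a worst-case statement, so individual problems may be solved faster, and we prove no lower bound for nonregular classes. The constant in Theorem 4.5 is large, and we have not tested the method numerically. Reducing this constant is a natural next step.

## References

[1] P. Barros, V. Guigues, R. Behling, and L.-R. Santos; New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[2] H.H. Bauschke and P.L. Combettes; A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* **26** (2001), 248-264.

[3] J.Y. Bello Cruz and A.N. Iusem; A strongly convergent direct method for monotone variational inequalities in Hilbert spaces, *Numer. Funct. Anal. Optim.* **30** (2009), 23-36.

[4] R.I. Boţ and E. Chenchene; Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369.

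[5] D. Cortild, M. Marschner, and M. Staudigl; Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772.

[6] R. Díaz Millán; A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

[7] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl; Extragradient methods with complexity guarantees for hierarchical variational inequalities, arXiv:2512.20791.

[8] C. Kanzow and Y. Shehu; Strong convergence of a double projection-type method for monotone variational inequalities in Hilbert spaces, preprint, University of Würzburg, February 13, 2017.

[9] D. Kinderlehrer and G. Stampacchia; *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York (1980).

[10] Yu.V. Malitsky and V.V. Semenov; A hybrid method without extrapolation step for solving variational inequality problems, *J. Global Optim.* **61** (2015), 193-202.

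[11] Y. Malitsky and M.K. Tam; A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* **30** (2020), 1451-1472.

[12] A.S. Nemirovski and D.B. Yudin; *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[13] Yu. Nesterov; Universal gradient methods for convex optimization problems, *Math. Program.* **152** (2015), 381-404.

[14] S. Reich, D.V. Thong, Q.-L. Dong, X.-H. Li, and V.T. Dung; New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, *Numer. Algorithms* **87** (2021), 527-549.

[15] S. Samadi and F. Yousefian; Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.

[16] Y. Shehu, X.-H. Li, and Q.-L. Dong; An efficient projection-type method for monotone variational inequalities in Hilbert spaces, *Numer. Algorithms* **84** (2020), 365-388.

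[17] F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov, and M. Alkousa; Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle, *J. Optim. Theory Appl.* **194** (2022), 988-1013.

[18] T. Suzuki; A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.* **135** (2007), 99-106.

[19] P. Tseng; A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431-446.
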